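# A Quasi-Polynomial Time Scheme for Best Rank-One Approximation of Symmetric Tensors with Bounded Slice Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best rank-one approximation of a real symmetric tensor of fixed order $m\ge3$ and dimension $n$, without assuming orthogonality, low rank or randomness. The cost of our method is governed by a *slice ratio* $\kappa\ge1$, which equals one for orthogonally decomposable tensors. For order three and unit spectral norm, $\kappa$ is the largest sum of fourth powers of the singular values of a slice. For even order, $\sqrt\kappa$ is at most the operator norm of the square flattening divided by the spectral norm. Given $K\ge\kappa$, we construct deterministically, in time $\exp(O(K\varepsilon^{-2}\log^4(n/\varepsilon)))$, a list of unit vectors one of which attains the spectral norm up to a factor $1-\varepsilon$. If a global minimizer of the least squares model is well conditioned, gradient descent converges to it linearly from a point of such a list. In particular, for fixed $\varepsilon$, the spectral norm of every symmetric tensor of fixed even order can be approximated in quasi-polynomial time to within $\varepsilon$ times the norm of its square flattening. The method also approximates, in quasi-polynomial time and to any fixed additive error, the largest acceptance probability of a separable state under a two-outcome PPT measurement. This includes LOCC measurements with any number of rounds.

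**AMS subject classifications:** 15A69, 65K05, 68W25, 90C26

**Key words:** Symmetric tensor, best rank-one approximation, gradient descent, initialization, approximation scheme, separable states.

## 1 Introduction

Greedy methods decompose a symmetric tensor by repeatedly removing a best rank-one approximation. Local methods for this step are well developed, but in general they do not return the best approximation. In this paper we give a condition under which the global problem can be solved in quasi-polynomial time. The condition compares two norms of the tensor and does not refer to a decomposition.

We first fix notation. Let $\mathcal A\neq0$ be a real symmetric tensor of order $m\ge3$ and dimension $n\ge2$. We write $\mathcal A(\mathbf x_1,\dots,\mathbf x_k)$ for its contraction with $k$ vectors, and $\mathcal A\mathbf x^k$ when these all equal $\mathbf x$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_t$ is the Schatten $t$-norm. The spectral norm of $\mathcal A$ is

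$$\|\mathcal A\|=\max_{\|\mathbf u\|=1}|\mathcal A\mathbf u^m|=\max_{\|\mathbf x_1\|=\dots=\|\mathbf x_m\|=1}|\mathcal A(\mathbf x_1,\dots,\mathbf x_m)|,$$

where the second equality is Banach's theorem [6]. After replacing $\mathcal A$ by $-\mathcal A$ if necessary, we have $\|\mathcal A\|=\max_{\|\mathbf u\|=1}\mathcal A\mathbf u^m$. The best rank-one approximations $\mathbf z^{\otimes m}$ then solve

$$\min_{\mathbf z} f(\mathbf z),\qquad f(\mathbf z)=\frac1{2m}\|\mathcal A-\mathbf z^{\otimes m}\|_F^2.\tag{1.1}$$

The solutions are $\mathbf z=\|\mathcal A\|^{1/m}\mathbf u$, where $\mathbf u$ is a unit vector with $\mathcal A\mathbf u^m=\|\mathcal A\|$.

Put $q=\lfloor m/2\rfloor$, and let $p=2$ for even $m$ and $p=4$ for odd $m$. A *slice* of $\mathcal A$ is a contraction with $q$ unit vectors, arranged as a matrix whose columns are indexed by the last mode. Define the *slice norm* and the *slice ratio* by

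$$\|\mathcal A\|_S=\max_{\|\mathbf x_1\|=\dots=\|\mathbf x_q\|=1}\|\mathcal A(\mathbf x_1,\dots,\mathbf x_q)\|_p,\qquad \kappa(\mathcal A)=\left(\frac{\|\mathcal A\|_S}{\|\mathcal A\|}\right)^p.\tag{1.2}$$

For even $m$, let $\|\mathcal A\|_{\rm sq}$ be the operator norm of the $n^q\times n^q$ flattening, which is the usual computable upper bound on $\|\mathcal A\|$. A slice is the image of the unit vector $\mathbf x_1\otimes\dots\otimes\mathbf x_q$ under this flattening, so

$$\|\mathcal A\|_S\le\|\mathcal A\|_{\rm sq}.\tag{1.3}$$

Problem (1.1) is NP-hard [16]. The shifted power method converges to eigenpairs that need not be optimal [19]. Most global guarantees concern tensors with a planted decomposition, either orthogonal and perturbed by noise [3, 5, 22, 23, 25] or random [15, 17, 27]. Cai, Liu and Wang [13] considered orthogonally decomposable tensors of order three with a gap between the two largest weights. They showed that gradient descent, started from an average of random gradient steps, reaches the global minimizer of (1.1) with high probability, and they proposed noisy tensors for further study. Their analysis uses the fact that the iteration has an explicit coordinatewise form in the basis of the factors. We ask which property can replace this basis and still allow a provably good initialization.

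For general tensors, the known polynomial-time approximation ratios grow as powers of $n$, up to logarithms [10, 18]. An additive error $\varepsilon\|\mathcal A\|_F$ can be reached in polynomial time [14], but $\|\mathcal A\|_F$ can exceed $\|\mathcal A\|_{\rm sq}$ by a factor $n^{m/4}$, up to constants. For order three, the random contraction arguments of [18, 22] lead to a cost exponential in the largest sum of *squared* singular values of a slice, when $\|\mathcal A\|=1$. This sum can be of order $\sqrt n$ while $\kappa$ is bounded.

For order four, the closest results concern an additive error proportional to the norm of a matrix representing the form. Quasi-polynomial algorithms are known for nonnegative coefficients [7], for matrices of bounded Frobenius norm, and for one-way LOCC measurements [11, 12, 26]. For a general measurement, Barak, Kothari and Steurer [8] distinguish the value $1$ from a value at most $1-\varepsilon$ in time $\exp(\tilde O(\sqrt n))$. To our knowledge, no quasi-polynomial algorithm was known for arbitrary symmetric tensors with $\|\mathcal A\|_{\rm sq}=O(\|\mathcal A\|)$, or for two-way LOCC measurements.

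This paper makes three contributions.

1. In Section 2 we show that the local minimizers of $f$ with $\|\mathbf z\|^m$ comparable to $\|\mathcal A\|_S$ have directions lying in quasi-polynomially many balls of any fixed radius. This holds for every symmetric tensor of fixed order.
2. In Section 3 we show that the centers of these balls can be computed. This gives an approximation scheme for (1.1), quasi-polynomial for bounded $\kappa$, and an initialization for gradient descent. The main proof is in Section 4.
3. In Section 5 we apply the construction to biquadratic forms and PPT measurements.

The idea is as follows. If $\mathbf u$ is the direction of a local minimizer, a high power of a shift of the matrix $\mathcal A\mathbf u^{m-2}$ is nearly proportional to $\mathbf u\mathbf u^T$. We write the entries of this power as known quadratic forms in a long tensor power of $\mathbf u$. Our key estimate, (4.4), bounds the total second moment of these forms independently of the dimension. It allows the unknown tensor power to be replaced by a matrix from a short list.

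Several ingredients come from earlier work. Using a fresh copy of the unknown vector for each small step resembles density matrix exponentiation [21]. Searching over the possible responses of one party to the other is the strategy of [12, 26]. The short list comes from the matrix multiplicative weights method [4], used as in [1, 20]. Joining two copies of a tensor of odd order is standard in tensor PCA [17].

Throughout, $m$ is fixed and implicit constants depend only on $m$. Time means the number of real arithmetic operations and comparisons. Scalar exponentials, logarithms, roots and symmetric eigendecompositions are charged polynomial cost.

## 2 Landscape of the nonconvex model

We begin with the range of the slice norm. A tensor of order $k$ has $n^{k-1}$ fibers in a given mode, so its Frobenius norm is at most $n^{(k-1)/2}$ times its spectral norm. Hence a slice $X$ satisfies $\|X\|\le n^{(m-q-2)/2}\|\mathcal A\|$. Since $\|X\|_p\le n^{1/p}\|X\|$, we obtain

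$$\|\mathcal A\|\le\|\mathcal A\|_S\le\min\{\|\mathcal A\|_F,\ n^{(m-2)/4}\|\mathcal A\|\}.\tag{2.1}$$

The lower bound follows by slicing along a maximizer. In particular, $1\le\kappa\le n$ for $m=3,4$.

The derivatives of $f$ are

$$\nabla f(\mathbf z)=\|\mathbf z\|^{2m-2}\mathbf z-\mathcal A\mathbf z^{m-1},$$

$$\nabla^2f(\mathbf z)=\|\mathbf z\|^{2m-2}I+(2m-2)\|\mathbf z\|^{2m-4}\mathbf z\mathbf z^T-(m-1)\mathcal A\mathbf z^{m-2}.\tag{2.2}$$

**Theorem 2.1** (Spectral Gap at Local Minimizers). *Let $\mathbf z\ne\mathbf 0$ be a local minimizer of $f$, and put $\mathbf u=\mathbf z/\|\mathbf z\|$ and $\lambda=\|\mathbf z\|^m$. Then $\mathcal A\mathbf u^{m-1}=\lambda\mathbf u$, and all eigenvalues of the matrix $\mathcal A\mathbf u^{m-2}$ on $\mathbf u^\perp$ are at most $\lambda/(m-1)\le\lambda/2$.*

*Proof.* The first claim is $\nabla f(\mathbf z)=\mathbf 0$. On $\mathbf u^\perp$, the Hessian equals $\|\mathbf z\|^{m-2}\big(\lambda I-(m-1)\mathcal A\mathbf u^{m-2}\big)$, and it is positive semidefinite. □

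This standard gap is present even at degenerate minimizers. For that reason our initialization needs no nondegeneracy assumption.

Let $K\ge1$ and $0<\gamma\le1$. We call a nonzero local minimizer $\mathbf z$

- *$K$-significant* if $\|\mathcal A\|_S^p\le K\|\mathbf z\|^{mp}$;
- *$\gamma$-conditioned* if $\nabla^2f(\mathbf z)\succeq\gamma\|\mathbf z\|^{2m-2}I$.

With the sign convention of Section 1, every global minimizer is $\kappa(\mathcal A)$-significant.

**Theorem 2.2** (Strong Convexity and Smoothness). *Put $C_0=m^24^m$. Let $\mathbf z_*$ be a $\gamma$-conditioned local minimizer, and suppose $\|\mathcal A\|\le L\|\mathbf z_*\|^m$ with $L\ge1$. If $\|\mathbf z-\mathbf z_*\|\le\gamma\|\mathbf z_*\|/(2C_0L)$, then*

$$\frac\gamma2\|\mathbf z_*\|^{2m-2}I\preceq\nabla^2f(\mathbf z)\preceq C_0L\|\mathbf z_*\|^{2m-2}I.$$

*Proof.* Rescale so that $\|\mathbf z_*\|=1$. On the ball $\|\mathbf z\|\le2$, formula (2.2) bounds the norm of the Hessian by

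$$(2m-1)4^{m-1}+(m-1)2^{m-2}L\le C_0L.$$

It bounds the Lipschitz constant of the Hessian by

$$(2m-2)(2m-1)2^{2m-3}+(m-1)(m-2)2^{m-3}L\le C_0L.$$

Both inequalities follow. □

**Theorem 2.3** (Few Significant Local Minimizers). *Let $\mathcal A$ be any nonzero symmetric tensor of order $m$, let $K\ge1$, and let $0<\delta\le1/2$. The directions of all $K$-significant local minimizers of $f$ can be covered by*

$$\exp\big(O(K\delta^{-4}\log^4(n/\delta))\big)$$

*balls of radius $\delta$. The number of these minimizers that are $\gamma$-conditioned is at most $\exp\big(O(K^5\gamma^{-4}\log^4(nK/\gamma))\big)$.*

*Proof.* The first claim follows from Theorem 3.2 below, whose proof does not use the present theorem.

For the second, take $\delta=\gamma/(8mC_0K)$. Suppose that two such minimizers $\mathbf z,\mathbf z'$ have directions $\mathbf u,\mathbf u'$ in the same ball. Rescale so that $\|\mathbf z\|=1$. Then $\|\mathcal A\|\le\sqrt K$ by (2.1), and

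$$\big|\|\mathbf z'\|-1\big|\le\big|\|\mathbf z'\|^m-1\big|=|\mathcal A\mathbf u'^m-\mathcal A\mathbf u^m|\le2m\delta\sqrt K.$$

Hence $\|\mathbf z'-\mathbf z\|\le4m\delta\sqrt K=\gamma/(2C_0\sqrt K)$. By Theorem 2.2, $\mathbf z$ is the only critical point within this distance, so $\mathbf z'=\mathbf z$. □

## 3 Gradient descent from a short list finds the best rank-1 approximation

For a unit vector $\mathbf v$ with $\mathcal A\mathbf v^m>0$, consider the iteration

$$\mathbf z_0=(\mathcal A\mathbf v^m)^{1/m}\mathbf v,\qquad \mathbf z_{k+1}=\mathbf z_k-\mu\nabla f(\mathbf z_k),\qquad \mu=\frac1{C_0(2\|\mathbf z_0\|)^{2m-2}}.\tag{3.1}$$

We let $\mathbf v$ range over a list computed from $\mathcal A$. Our main result is the following.

**Theorem 3.1** (Global Optimization). *Let $\mathcal A\ne0$ be a symmetric tensor of order $m\ge3$, and let a number $K\ge\kappa(\mathcal A)$ be given.*

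1. *For $0<\varepsilon\le1/2$, a deterministic algorithm finds a unit vector $\mathbf v$ with $|\mathcal A\mathbf v^m|\ge(1-\varepsilon)\|\mathcal A\|$ in time*
$$\exp\big(O(K\varepsilon^{-2}\log^4(n/\varepsilon))\big).$$
2. *Suppose that $\|\mathcal A\|=\max_{\|\mathbf u\|=1}\mathcal A\mathbf u^m$ and that $f$ has a $\gamma$-conditioned global minimizer $\mathbf z_*$, with $\gamma$ given. A deterministic algorithm constructs a list of unit vectors in time $\exp\big(O(K\gamma^{-4}\log^4(n/\gamma))\big)$. For at least one of them, the iteration (3.1) satisfies*
$$\|\mathbf z_k-\mathbf z_*\|\le(1-c\gamma)^k\|\mathbf z_*\|,\qquad k\ge0,$$
*where $c>0$ depends only on $m$.*

Part 1 gives a nearly best rank-one approximation, since $\|\mathcal A-(\mathcal A\mathbf v^m)\mathbf v^{\otimes m}\|_F^2=\|\mathcal A\|_F^2-(\mathcal A\mathbf v^m)^2$. Neither part needs a gap between the best and the second best local minimum.

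The proof has two stages. The first reaches a neighborhood of every significant local minimizer.

**Theorem 3.2** (Initial Stage). *Given any symmetric tensor $\mathcal A\ne0$ of order $m$, a number $K\ge1$ and $0<\delta\le1/2$, a deterministic algorithm constructs a list $\mathcal L$ of unit vectors in time $\exp\big(O(K\delta^{-4}\log^4(n/\delta))\big)$. For every $K$-significant local minimizer $\mathbf z$ of $f$, some $\mathbf v\in\mathcal L$ satisfies*

$$\big\|\mathbf v-\mathbf z/\|\mathbf z\|\big\|\le\delta.$$

*Proof.* See Section 4. □

The second stage is local.

**Theorem 3.3** (Refinement Stage). *Let $\mathbf u$ be a unit vector with $\mathcal A\mathbf u^m=\|\mathcal A\|$, and let $\mathbf v$ be a unit vector with $\|\mathbf v-\mathbf u\|\le\delta$. Then*

$$\mathcal A\mathbf v^m\ge(1-2m^2\delta^2)\|\mathcal A\|.\tag{3.2}$$

*If $\mathbf z_*=\|\mathcal A\|^{1/m}\mathbf u$ is $\gamma$-conditioned and $\delta\le\gamma/(4C_0)$, then (3.1) satisfies $\|\mathbf z_k-\mathbf z_*\|\le(1-c\gamma)^k\|\mathbf z_*\|$ with $c=4^{1-m}/(2C_0)$.*

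*Proof.* Rescale so that $\|\mathcal A\|=1$. Let $\mathbf u_t$ be a shortest unit speed great circle arc from $\mathbf u$ to $\mathbf v$. Its length is at most $\pi\delta/2$. The function $\phi(t)=\mathcal A\mathbf u_t^m$ has $\phi(0)=1$, $\phi'(0)=0$ and

$$|\phi''(t)|=\big|m(m-1)\,\dot{\mathbf u}_t^T(\mathcal A\mathbf u_t^{m-2})\dot{\mathbf u}_t-m\phi(t)\big|\le m^2.$$

Taylor's theorem gives (3.2).

Now let $\delta\le\gamma/(4C_0)$, so that $2m^2\delta^2\le\delta\le1/2$. By (3.2), $1-\delta\le\|\mathbf z_0\|\le1$. Therefore

$$\|\mathbf z_0-\mathbf z_*\|\le2\delta\le\frac\gamma{2C_0},\qquad \frac{4^{1-m}}{C_0}\le\mu\le\frac1{C_0}.$$

Thus $\mathbf z_0$ lies in the ball of Theorem 2.2 with $L=1$. If $\mathbf z_k$ lies in this ball, then

$$\mathbf z_{k+1}-\mathbf z_*=(I-\mu\bar H)(\mathbf z_k-\mathbf z_*),$$

where $\bar H$ is the average of the Hessian over the segment from $\mathbf z_*$ to $\mathbf z_k$. Since $\frac\gamma2I\preceq\bar H\preceq C_0I$, the distance contracts by the factor $1-\mu\gamma/2$. Induction completes the proof. □

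*Proof of Theorem 3.1.* For part 1, apply Theorem 3.2 to $\mathcal A$ and $-\mathcal A$ with $\delta=\sqrt\varepsilon/(2m)$. Return the listed vector with the largest $|\mathcal A\mathbf v^m|$, and use (3.2). For part 2, take $\delta=\gamma/(4C_0)$ and apply Theorem 3.3. □

The next consequence makes no assumption on the tensor.

**Corollary 3.4** (Additive Approximation). *For every symmetric tensor $\mathcal A$ of order $m$ and $0<\varepsilon\le1/2$, a unit vector $\mathbf v$ with*

$$|\mathcal A\mathbf v^m|\ge\|\mathcal A\|-\varepsilon\|\mathcal A\|_S$$

*can be found deterministically in time $\exp\big(O(\varepsilon^{-p-2}\log^4(n/\varepsilon))\big)$. For even $m$, the error is at most $\varepsilon\|\mathcal A\|_{\rm sq}$.*

*Proof.* Run the algorithm of Theorem 3.1(1) with $K=\varepsilon^{-p}$. If $\kappa\le K$, the error is at most $\varepsilon\|\mathcal A\|\le\varepsilon\|\mathcal A\|_S$. Otherwise $\|\mathcal A\|<\varepsilon\|\mathcal A\|_S$, and any unit vector suffices. The last claim is (1.3). □

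## 4 Proof of Theorem 3.2

We deduce the theorem from a statement about matrix-valued quadratic maps. Let $n,d\ge2$. Let $M$ be a bilinear map from $\mathbb R^d\times\mathbb R^d$ to the real symmetric $n\times n$ matrices, with $M(\mathbf x,\mathbf y)=M(\mathbf y,\mathbf x)$. For a unit vector $\mathbf x$, put

$$N(\mathbf x)=\sum_{b=1}^dM(\mathbf x,\mathbf w_b)^2,$$

where $\{\mathbf w_b\}$ is an orthonormal basis of $\mathbb R^d$. The sum does not depend on the basis. Taking $\mathbf w_1=\mathbf x$ shows that $N(\mathbf x)\preceq I$ implies $\|M(\mathbf x,\mathbf x)\|\le1$.

**Proposition 4.1.** *Given $M$, an integer $\beta\ge4$ and $0<\delta<1$, a deterministic algorithm constructs a list $\mathcal Y$ of $n\times n$ matrices of unit Frobenius norm in time*

$$\exp\big(O(\beta^2\delta^{-4}\log n\,\log d)\big).$$

*For every unit vector $\mathbf x$ with $N(\mathbf x)\preceq I$, some $Y\in\mathcal Y$ satisfies*

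$$\left\|Y-\frac{P^{\beta^2}}{\|P^{\beta^2}\|_F}\right\|_F\le\delta,\qquad\text{where}\quad P=I+\frac1\beta M(\mathbf x,\mathbf x).$$

Steps 1–4 prove the proposition, and Steps 5–6 prove the theorem. We use Hölder's inequality for Schatten norms and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices [9]. We also use the elementary bound

$$\left\|\frac{\mathbf a}{\|\mathbf a\|}-\frac{\mathbf b}{\|\mathbf b\|}\right\|\le\frac{2\|\mathbf a-\mathbf b\|}{\|\mathbf b\|}.\tag{4.1}$$

**Step 1.** We write the entries of $P^{\beta^2}$ as known quadratic forms.

Put $J=\beta^2$ and $D=d^J$. For $i,k\in\{1,\dots,n\}$, let $G^{ik}$ be the symmetric $d\times d$ matrix defined by

$$\mathbf y^TG^{ik}\mathbf y'=[I]_{ik}\,\mathbf y^T\mathbf y'+\beta^{-1}[M(\mathbf y,\mathbf y')]_{ik}.$$

Define the symmetric $D\times D$ matrices

$$S^{ik}=\sum_{i_1,\dots,i_{J-1}}G^{ii_1}\otimes G^{i_1i_2}\otimes\dots\otimes G^{i_{J-1}k}.$$

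They depend only on $M$ and $\beta$. Appending one factor at a time computes them in time polynomial in $n$ and $D$.

Fix a unit vector $\mathbf x$ with $N(\mathbf x)\preceq I$, and put $\psi=\mathbf x^{\otimes J}$. Choose an orthonormal basis with $\mathbf w_1=\mathbf x$. Let

$$F_b=M(\mathbf x,\mathbf w_b),\qquad E_1=P,\qquad E_b=F_b/\beta\quad(b\ge2).$$

Then $\mathbf w_b^TG^{ik}\mathbf x=[E_b]_{ik}$, and therefore

$$\langle\mathbf w_{b_1}\otimes\dots\otimes\mathbf w_{b_J},\,S^{ik}\psi\rangle=[E_{b_1}\cdots E_{b_J}]_{ik}.$$

Taking all $b_l=1$ gives

$$\psi^TS^{ik}\psi=[P^J]_{ik}.\tag{4.2}$$

Summing the squares over all indices gives

$$\sum_{i,k}\|S^{ik}\psi\|^2=\operatorname{tr}\Psi^J(I),\tag{4.3}$$

where

$$\Psi(X)=PXP+\beta^{-2}\Phi(X),\qquad \Phi(X)=\sum_{b\ge2}F_bXF_b.$$

**Step 2.** We prove the key estimate

$$\sum_{i,k}\|S^{ik}\psi\|^2\le8\|P^J\|_F^2.\tag{4.4}$$

First we show that

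$$\|\Phi(X)\|_t\le\|X\|_t\qquad\text{for }X\succeq0,\quad1\le t\le\infty.\tag{4.5}$$

Let $\{\mathbf r_k\}$ and $\{\mathbf s_i\}$ be orthonormal eigenbases of $X$ and $\Phi(X)$. The vector of eigenvalues of $\Phi(X)$ is obtained from that of $X$ by applying the matrix with entries

$$Q_{ik}=\sum_{b\ge2}(\mathbf s_i^TF_b\mathbf r_k)^2.$$

The $F_b$ are symmetric and $\sum_bF_b^2\preceq I$. Hence both the row sums and the column sums of $Q$ are at most one. By Jensen's inequality, such a nonnegative matrix is a contraction in every $\ell^t$ norm. This proves (4.5).

Now let $X_l=\Psi^l(I)\succeq0$, and interpret $J/0$ as $\infty$. For $0\le l<J$, Hölder's inequality and (4.5) give

$$\|PX_lP\|_{J/(l+1)}\le\|P\|_{2J}^2\,\|X_l\|_{J/l},$$

$$\|\Phi(X_l)\|_{J/(l+1)}\le n^{1/J}\|\Phi(X_l)\|_{J/l}\le n^{1/J}\|X_l\|_{J/l}.$$

Since $\beta\ge4$, we have $P\succeq\frac34I$, and so $n^{1/J}\le2\|P\|_{2J}^2$. By the triangle inequality,

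$$\|X_{l+1}\|_{J/(l+1)}\le(1+2\beta^{-2})\,\|P\|_{2J}^2\,\|X_l\|_{J/l}.$$

Starting from $\|X_0\|_\infty=1$, we obtain

$$\operatorname{tr}X_J\le(1+2\beta^{-2})^{\beta^2}\operatorname{tr}P^{2J}\le e^2\|P^J\|_F^2.$$

Together with (4.3), this proves (4.4).

**Step 3.** We replace the forms by uniformly bounded ones.

The eigenvalues of $P$ lie in $[3/4,5/4]$. Hence one of the numbers $Z=2^l\sqrt n$, with $l$ an integer and $|l|\le J$, satisfies

$$\|P^J\|_F\le Z<2\|P^J\|_F.$$

The algorithm tries all of these numbers, and we analyze the correct one. Put $U=P^J/Z$, so that $\frac12<\|U\|_F\le1$.

There is a multiset $\Omega$ of $O(n^4)$ sign matrices, constructible in polynomial time, such that the entries of a uniformly chosen $\Delta\in\Omega$ are unbiased and four-wise independent [2]. Let $\mathbb E$ denote the average over $\Omega$, and put

$$S_\Delta=Z^{-1}\sum_{i,k}\Delta_{ik}S^{ik}.$$

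By (4.2), $\psi^TS_\Delta\psi=\langle\Delta,U\rangle$. For vectors $\mathbf a_l$ and unbiased four-wise independent signs $\xi_l$,

$$\mathbb E\Big\|\sum_l\xi_l\mathbf a_l\Big\|^4=\Big(\sum_l\|\mathbf a_l\|^2\Big)^2+2\sum_{l\ne l'}\langle\mathbf a_l,\mathbf a_{l'}\rangle^2\le3\Big(\sum_l\|\mathbf a_l\|^2\Big)^2.$$

Thus (4.4) gives $\mathbb E\|S_\Delta\psi\|^4\le192$.

Set $\tau=28/\delta$. Let $C_\Delta$ be obtained from $S_\Delta/\tau$ by replacing each eigenvalue with the nearest point of $[-1,1]$. Truncating a real number $s$ to $[-\tau,\tau]$ changes it by at most $s^2/(4\tau)$. By the spectral theorem,

$$\big|\tau\psi^TC_\Delta\psi-\langle\Delta,U\rangle\big|\le\frac{\|S_\Delta\psi\|^2}{4\tau}.$$

Consequently,

$$\Big(\mathbb E\big|\tau\psi^TC_\Delta\psi-\langle\Delta,U\rangle\big|^2\Big)^{1/2}\le\frac{\sqrt{12}}{\tau}\le\frac\delta8.\tag{4.6}$$

**Step 4.** We construct the list.

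Set $\alpha=\delta/(8\tau)=\delta^2/224$ and $\theta=\alpha/2$. Consider all sequences $B_1,\dots,B_t$ of elements of $\{\pm C_\Delta:\Delta\in\Omega\}$ with $0\le t\le4\alpha^{-2}\log D$. For each sequence, form

$$\rho=\frac{\exp\big(\theta\sum_{l\le t}B_l\big)}{\operatorname{tr}\exp\big(\theta\sum_{l\le t}B_l\big)},\qquad \widehat U=\tau\,\mathbb E\big[\operatorname{tr}(\rho C_\Delta)\,\Delta\big].\tag{4.7}$$

If $\widehat U\ne0$, put $\widehat U/\|\widehat U\|_F$ in $\mathcal Y$. Apart from the choice of $Z$, which is enumerated, nothing here depends on $\mathbf x$. The number of sequences is $\exp(O(\alpha^{-2}\log D\log n))$, and each is processed in time polynomial in $n$, $D$ and $t$. This is the stated running time.

We claim that one of the sequences satisfies

$$\max_{\Delta\in\Omega}\big|\operatorname{tr}(\rho C_\Delta)-\psi^TC_\Delta\psi\big|\le\alpha.\tag{4.8}$$

Start with the empty sequence, and write $\rho_t$ for the matrix $\rho$ after $t$ terms. While (4.8) fails for $\rho_{t-1}$, append a matrix $B_t=\pm C_\Delta$ with

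$$\psi^TB_t\psi-\operatorname{tr}(\rho_{t-1}B_t)>\alpha.$$

Let $\zeta_t$ be the denominator of $\rho_t$ in (4.7), so that $\zeta_0=D$. The Golden–Thompson inequality and $e^s\le1+s+s^2$ for $|s|\le1$ give

$$\zeta_t\le\zeta_{t-1}\operatorname{tr}\big(\rho_{t-1}e^{\theta B_t}\big)\le\zeta_{t-1}\exp\big(\theta\operatorname{tr}(\rho_{t-1}B_t)+\theta^2\big).$$

On the other hand, $\zeta_t\ge\exp\big(\theta\sum_{l\le t}\psi^TB_l\psi\big)$. Comparing the two bounds gives $t(\theta\alpha-\theta^2)\le\log D$, that is, $t\le4\alpha^{-2}\log D$. The process therefore stops at one of the enumerated sequences, which proves (4.8).

For this sequence, put $g(\Delta)=\tau\operatorname{tr}(\rho C_\Delta)-\langle\Delta,U\rangle$. By (4.6) and (4.8), $(\mathbb Eg^2)^{1/2}\le\delta/4$. The entries of $\Delta$ are orthonormal functions on $\Omega$. Hence $\widehat U-U=\mathbb E[g(\Delta)\Delta]$, and Bessel's inequality gives

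$$\|\widehat U-U\|_F\le\delta/4.$$

Since $\|U\|_F>1/2$, we have $\widehat U\neq0$, and (4.1) completes the proof of Proposition 4.1. □

**Step 5.** We choose $M$ for the tensor $\mathcal A$.

By (2.1) and $\|\mathcal A\|_F\le n^{m/2}\|\mathcal A\|$, one of the numbers $R=2^{-l}\|\mathcal A\|_F$, with $l$ an integer and $0\le l\le\frac m2\log_2n$, satisfies

$$\|\mathcal A\|_S\le R<2\|\mathcal A\|_S.$$

We try all of them and analyze the correct one. Let $\mathbf z$ be a $K$-significant local minimizer, with $\mathbf u$ and $\lambda$ as in Theorem 2.1. Below, a tensor of order $k$ used as an argument of $\mathcal A$ is contracted with $k$ modes.

- *Case 1: $m=2q$.* Identify $\mathbb R^d$ with $(\mathbb R^n)^{\otimes(q-1)}$, and put
$$M(\mathbf y,\mathbf y')=R^{-1}\mathcal A(\mathbf y,\mathbf y').$$
For $\mathbf x=\mathbf u^{\otimes(q-1)}$ we have $M(\mathbf x,\mathbf x)=R^{-1}\mathcal A\mathbf u^{m-2}$. For every unit vector $\mathbf h$,
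$$\mathbf h^TN(\mathbf x)\mathbf h=R^{-2}\|\mathcal A(\mathbf h,\mathbf x)\|_F^2\le1,$$
because $\mathcal A(\mathbf h,\mathbf x)$ is a slice.

- *Case 2: $m=2q+1$.* Identify $\mathbb R^d$ with $(\mathbb R^n)^{\otimes(q-1)}\otimes(\mathbb R^n)^{\otimes q}$. Define $M$ bilinearly by
$$M(\mathbf a\otimes\mathbf b,\ \mathbf a'\otimes\mathbf b')=R^{-2}\mathcal A\big(\mathbf a,\mathbf a',\mathcal A(\mathbf b,\mathbf b')\big).$$
Here $\mathcal A(\mathbf b,\mathbf b')$ is a vector, and $\mathbf a,\mathbf a'$ are scalars when $m=3$. For $\mathbf x=\mathbf u^{\otimes(2q-1)}$, Theorem 2.1 gives $M(\mathbf x,\mathbf x)=R^{-2}\lambda\,\mathcal A\mathbf u^{m-2}$. For a unit vector $\mathbf h$, let $X_{\mathbf h}$ be the $n^q\times n$ slice $\mathcal A(\mathbf h,\mathbf u^{\otimes(q-1)})$. As $\mathbf w_b$ runs through the standard basis, the entries of the vectors $R^2M(\mathbf x,\mathbf w_b)\mathbf h$ are exactly the entries of $X_{\mathbf h}X_{\mathbf u}^T$. Therefore
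$$\mathbf h^TN(\mathbf x)\mathbf h=R^{-4}\|X_{\mathbf h}X_{\mathbf u}^T\|_F^2\le R^{-4}\|X_{\mathbf h}\|_4^2\|X_{\mathbf u}\|_4^2\le1.$$

In both cases the symmetry of $\mathcal A$ gives the symmetries required of $M$, and $d\le n^{m-2}$. By Theorem 2.1, $M(\mathbf x,\mathbf x)$ has the eigenvector $\mathbf u$ with eigenvalue

$$\ell=(\lambda/R)^{p/2}\ge\frac1{4\sqrt K},$$

and its other eigenvalues lie in $[-1,\ell/2]$.

**Step 6.** We extract the vector.

For $-1\le\nu\le\ell\le1$ and $\beta\ge4$,

$$0\le\left(\frac{1+\nu/\beta}{1+\ell/\beta}\right)^{\beta^2}\le\left(1-\frac{4(\ell-\nu)}{5\beta}\right)^{\beta^2}\le e^{-\frac45\beta(\ell-\nu)}.\tag{4.9}$$

Apply Proposition 4.1 with accuracy $\delta_1=\delta/9$ and

$$\beta=\big\lceil10\sqrt K\log(n/\delta_1)\big\rceil.$$

Every eigenvalue $\nu$ of $M(\mathbf x,\mathbf x)$ on $\mathbf u^\perp$ has $\ell-\nu\ge1/(8\sqrt K)$. The right side of (4.9) is then at most $\delta_1/n$, so

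$$\big\|(1+\ell/\beta)^{-J}P^J-\mathbf u\mathbf u^T\big\|_F\le\delta_1.$$

By (4.1), some $Y\in\mathcal Y$ satisfies $\|Y-\mathbf u\mathbf u^T\|_F\le3\delta_1$.

Let $Y_1$ be a best rank-one approximation of $Y$, with unit left singular vector $\mathbf v$. Then $\|Y_1-\mathbf u\mathbf u^T\|_F\le6\delta_1$. Multiplying on the left by $I-\mathbf v\mathbf v^T$ gives $\|(I-\mathbf v\mathbf v^T)\mathbf u\|\le6\delta_1$. Hence one of $\pm\mathbf v$ is within $6\sqrt2\,\delta_1\le\delta$ of $\mathbf u$.

Let $\mathcal L$ consist of these two vectors for every $Y$ and every $R$. This list does not depend on $\mathbf z$. Since $\beta^2=O(K\log^2(n/\delta))$ and $\log d=O(\log n)$, it is constructed in the stated time. This proves Theorem 3.2. □

## 5 Extensions and examples

### 5.1 Biquadratic forms and separable states

Proposition 4.1 also applies when the top eigenvalue of $M(\mathbf x,\mathbf x)$ has no gap. Every real biquadratic form on $\mathbb R^n\times\mathbb R^n$ can be written as $(\mathbf h\otimes\mathbf x)^TB(\mathbf h\otimes\mathbf x)$ for a unique matrix of the form

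$$B=\sum_sH_s\otimes T_s,\qquad H_s,\ T_s\ \text{real symmetric}.\tag{5.1}$$

**Theorem 5.1** (Biquadratic Forms). *Let $B$ be as in (5.1), and let $0<\varepsilon\le1/2$. A deterministic algorithm finds unit vectors at which the form is within $\varepsilon\|B\|$ of its maximum over pairs of unit vectors, in time $\exp\big(O(\varepsilon^{-4}\log^4(n/\varepsilon))\big)$.*

*Proof.* Rescale so that $\|B\|=1$, and put $M(\mathbf x,\mathbf y)=\sum_s(\mathbf x^TT_s\mathbf y)H_s$. For unit vectors $\mathbf h$ and $\mathbf x$,

$$\mathbf h^TN(\mathbf x)\mathbf h=\|B(\mathbf h\otimes\mathbf x)\|^2\le1.$$

Let $\mathbf x$ belong to an optimal pair, and put $H=M(\mathbf x,\mathbf x)$. The maximum of the form is the top eigenvalue $\ell$ of $H$.

Apply Proposition 4.1 with $\delta=\sqrt\varepsilon/3$ and $\beta=\lceil5\varepsilon^{-1}\log(16n/\varepsilon)\rceil$. Put $V=P^J/\|P^J\|_F$. The matrix $V^2$ has trace one and commutes with $H$. By (4.9), it gives weight at most $\varepsilon/(16n)$ to each eigenvector of $H$ with eigenvalue below $\ell-\varepsilon/8$. Since $0\preceq\ell I-H\preceq2I$,

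$$\|(\ell I-H)^{1/2}V\|_F^2\le\frac\varepsilon8+2n\cdot\frac\varepsilon{16n}=\frac\varepsilon4.$$

Some $Y\in\mathcal Y$ therefore satisfies

$$\|(\ell I-H)^{1/2}Y\|_F\le\frac{\sqrt\varepsilon}2+\sqrt2\,\delta\le\sqrt\varepsilon.$$

Equivalently, $\operatorname{tr}(YY^TH)\ge\ell-\varepsilon$. The matrix $YY^T$ is positive semidefinite with trace one. Thus any orthonormal eigenbasis of it contains a vector $\mathbf h$ with $\mathbf h^TH\mathbf h\ge\ell-\varepsilon$.

For every $Y$ and every vector $\mathbf h$ in such a basis, we maximize the form over its second argument, which is an eigenvalue problem. We return the best pair. □

For a Hermitian matrix $W$ on $\mathbb C^n\otimes\mathbb C^n$, let $W^\Gamma$ be its transpose in the second factor, and put

$$h_{\rm Sep}(W)=\max_{\|\xi\|=\|\eta\|=1}(\xi\otimes\eta)^*W(\xi\otimes\eta).$$

A measurement $\{W,I-W\}$ is called *PPT* if $0\preceq W\preceq I$ and $0\preceq W^\Gamma\preceq I$. Every two-outcome measurement performed by local operations and classical communication (LOCC) is PPT, whatever the number of rounds.

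**Corollary 5.2** (PPT Measurements). *If $\|W\|\le1$ and $\|W^\Gamma\|\le1$, then $h_{\rm Sep}(W)$ can be computed deterministically to additive error $\varepsilon\in(0,1/2]$ in time $\exp\big(O(\varepsilon^{-4}\log^4(n/\varepsilon))\big)$. In particular, this holds for every PPT measurement.*

*Proof.* Write $W=\sum_sH_s\otimes T_s$ with $H_s$ and $T_s$ Hermitian. For a Hermitian matrix $H$, define

$$H^{\mathbb R}=\begin{pmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{pmatrix}.$$

This real symmetric matrix represents the form $\xi^*H\xi$ on $\mathbb R^{2n}$. Hence the biquadratic form of $B=\sum_sH_s^{\mathbb R}\otimes T_s^{\mathbb R}$ has maximum $h_{\rm Sep}(W)$.

One fixed unitary matrix conjugates every $H^{\mathbb R}$ to $H\oplus H^T$. So $B$ is unitarily similar to

$$W\oplus W^\Gamma\oplus(W^\Gamma)^T\oplus W^T.$$

Thus $\|B\|\le1$, and Theorem 5.1 applies. □

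Corollary 5.2 extends the quasi-polynomial algorithms for one-way LOCC [11, 12] to all PPT measurements, with a larger exponent. Natarajan and Zhang [24] showed that, under the exponential time hypothesis, no polynomial-time algorithm achieves a sufficiently small constant error, even when both parties measure without communicating. Under that hypothesis, the time in Theorem 5.1 and Corollary 5.2 cannot be made polynomial for every fixed $\varepsilon$.

### 5.2 Examples

**Example 5.3** (Orthogonal tensors with arbitrary noise). Let $\mathcal A_0=\sum_i\lambda_i\mathbf u_i^{\otimes m}$ with orthonormal $\mathbf u_i$. The singular values of a slice are $|\lambda_i\prod_l\mathbf u_i^T\mathbf x_l|$, and their Euclidean norm is at most $\max_i|\lambda_i|=\|\mathcal A_0\|$. Hence $\kappa(\mathcal A_0)=1$.

Let $\mathcal E$ be any symmetric tensor with $\|\mathcal E\|\le\eta\|\mathcal A_0\|$ and $\eta\le1/2$. The triangle inequality and (2.1) give

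$$\kappa(\mathcal A_0+\mathcal E)\le\big(2+2\eta\,n^{(m-2)/4}\big)^p.$$

So the scheme of Theorem 3.1(1) is quasi-polynomial whenever $\eta=O(n^{-(m-2)/4})$. For even $m$, it is also quasi-polynomial whenever $\eta\le1/2$ and $\|\mathcal E\|_{\rm sq}=O(\|\mathcal A_0\|)$, with any constant.

**Example 5.4** (Dependence on the slice ratio). Let $3\le s\le n$. Consider the cubic form $x_s(x_1^2+\dots+x_{s-1}^2)$ and the quartic form $(x_1^2+\dots+x_s^2)^2$. Each involves only $s$ variables, so (2.1) gives $\kappa\le s$.

In each case, the maximizers on the unit sphere contain a sphere of dimension at least $s-2$ and radius at least $\sqrt{2/3}$. Covering it requires $\exp(\Omega(s))$ balls of radius $1/10$. Thus, for $m=3,4$ and $K\le n$, the exponent in Theorem 3.2 and in the covering bound of Theorem 2.3 is optimal at this radius, up to the factor $\log^4n$.

## 6 Conclusions

For symmetric tensors of fixed order, a bound on the slice ratio is enough to approximate the best rank-one approximation in quasi-polynomial time. It confines the directions of all significant local minimizers to a short computable list of neighborhoods. Gradient descent converges linearly from this list to any well-conditioned global minimizer. The same construction handles biquadratic forms and PPT measurements.

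These are complexity results. The constants in the exponents are large, and we do not propose the enumeration as a practical method. The bounds give no improvement when $\kappa$ is of order $n$, and they do not settle the best separable state problem for general measurements, where $\|W^\Gamma\|$ can be of order $n$. It remains open whether the power of $\log n$ can be lowered, and whether symmetric tensors of bounded slice ratio admit a polynomial-time scheme.
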